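# The Nuclear Rank of a Typical Symmetric Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods decompose a symmetric tensor by minimizing a linear cost over its representing measures, in the hope that the optimal measure has few atoms. We show that for most tensors the optimal measure has nearly as many atoms as there are moment constraints. Let $F$ be a real Gaussian symmetric tensor of fixed order $d\ge3$ in dimension $n$. Its rank is of order $n^{d-1}$, but with high probability every decomposition attaining its nuclear norm has at least $c\,n^d/\log n$ terms. This matches Carathéodory's bound up to the logarithm. We also determine the price of sparsity: for $Cn^{d-1}\log n\le r\le cn^d/\log n$, the best decomposition with $r$ terms misses the optimum by a relative amount of order $n^{d-1}/r$. Along the way we compute the nuclear norm of $F$ with its exact leading constant. The lower bound on the number of atoms carries over to the trace objective used in Moment-SoS relaxations for tensor decomposition.

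**Key words.** Generalized moment problems, symmetric tensor decomposition, nuclear rank, random tensors, spherical spin glasses

**MSC codes.** 15A69, 44A60, 60B20, 90C22

---

A decomposition $F=\sum_{i=1}^r\omega_i\,a_i^{\otimes d}$ of a real symmetric tensor, with unit vectors $a_i\in\mathbb R^n$, is an atomic measure with prescribed moments. Minimizing the number $r$ of atoms is hard. A standard substitute is to minimize a linear cost, such as the *weight* $\sum_i|\omega_i|$. This gives a Generalized Moment Problem (GMP), which can be approached by Moment-Sum-of-Squares (SoS) relaxations [21, 16].

Gamertsfelder and Mourrain [12] proposed such a GMP for tensors of high rank, with the trace of a moment matrix as its cost, and proved convergence rates for its relaxations. In one of their examples, the relaxation returns 16 terms for a tensor of rank 7. They ask how far the linear cost is from the true objective.

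When the cost is the weight, the optimum is the *nuclear norm*, and the least number of terms attaining it is the *nuclear rank* of Friedland and Lim [11]. For matrices, nuclear rank and rank agree. Kivva and Potechin [15] proved that they also agree for sums of at most $n^{d/2}/\operatorname{polylog}n$ random asymmetric rank-one terms. Bruzda, Friedland and Życzkowski [6], working over $\mathbb C$, ask for the nuclear rank of a generic tensor.

Two bounds are immediate. Let $N=\binom{n+d-1}{d}$. The nuclear rank is at most $N$ by Carathéodory's theorem [11, 7]. It is at least the rank, which is of order $N/n$ for almost all tensors [2, 5]. Special moment sequences can require nearly $N$ positive atoms [9], but for typical tensors we know of no earlier improvement on either bound.

We show that the upper bound is the correct one, up to a logarithm. Let $F$ be a standard Gaussian symmetric tensor of order $d\ge3$, so that its direction is uniformly distributed. Write $\mathfrak p^*(F)$ for its nuclear norm, and $\mathfrak p^{[r]}(F)$ for the infimum of the weights of its decompositions with at most $r$ terms.

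**Theorem A.** (See Theorem 2.6) *With probability tending to one as $n\to\infty$,*
$$
\mathfrak p^*(F)=\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\frac{N}{E\sqrt n},\qquad\text{where}\quad E^2=\min_{z>0}\Big(1+\frac dz\Big)\log(1+z).
$$

**Theorem B.** (See Theorem 2.8) *There are $c,C>0$, depending only on $d$, such that with probability tending to one,*
$$
c\,\frac{n^{d-1}}{r}\ \le\ \frac{\mathfrak p^{[r]}(F)}{\mathfrak p^*(F)}-1\ \le\ C\,\frac{n^{d-1}}{r}\qquad\text{for all}\quad Cn^{d-1}\log n\le r\le \frac{c\,n^d}{\log n}.
$$
*In particular, the nuclear rank of $F$ is at least $c\,n^d/\log n$.*

The optimal measure is therefore larger than a minimal one by a factor of order at least $n/\log n$. Theorem 3.1 gives the same conclusion for the trace objective of [12]. The loss is a property of the GMP itself, so raising the order of the relaxation cannot remove it.

The constant $E$ is the ground state energy of the spherical $d$-spin model: the maximum of the form $F$ on the unit sphere is asymptotic to $E\sqrt n$ [8, 3, 19, 20]. Theorem A thus says that the duality inequality between the nuclear and spectral norms is asymptotically an equality. This fails for matrices, where the ratio of the two sides tends to $16/(3\pi)$.

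Our proofs draw on that literature. We use the Kac–Rice computation of Auffinger, Ben Arous and Černý [3] and a smoothed form of Subag's second moment method [19]. From Subag and Zeitouni [20] we take the idea of following local maxima under a small independent perturbation. Two steps are new. First, we turn an average over almost maximal points of $F$ into an exact decomposition, at a cost of second order. Second, we show that a short, almost optimal decomposition would confine a Gaussian vector to a set of exponentially small measure.

Section 1 sets up the GMP and describes the highest local maxima of a Gaussian form. Section 2 proves Theorems A and B. Section 3 treats the trace objective. The Gaussian computations are collected in two appendices.

## 1. Tensor decomposition as a Generalized Moment Problem

Throughout, $d\ge3$ is fixed and $n$ is large. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. We set $\varepsilon_n=(\log n)/n$.

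Let $V_k\subset(\mathbb R^n)^{\otimes k}$ be the space of symmetric tensors, with the Euclidean (apolar) product and norm $\|\cdot\|$. Let $\operatorname{Sym}$ be the orthogonal projection onto $V_k$, and let $\operatorname{Tr}$ be the contraction of two indices. Put $V=V_d$, so that $\dim V=N$. For $T\in V$ we write $T(x)=\langle T,x^{\otimes d}\rangle$, and $Tx^{d-1}\in\mathbb R^n$ for the contraction of $T$ with $x^{\otimes(d-1)}$.

Let $S$ be the unit sphere, with uniform probability measure $da$. Our GMP is
$$
\begin{aligned}
\mathfrak p^*(T)=\ \min\ \ &\langle\mu_+,1\rangle+\langle\mu_-,1\rangle\\
\text{s.t.}\ \ &\textstyle\int a^{\otimes d}\,d(\mu_+-\mu_-)=T,\qquad \mu_+,\mu_-\in\mathcal M_+(S).
\end{aligned}\tag{1.1}
$$
Its value is the nuclear norm $\|T\|_*$, which is dual to $\|T\|_\infty=\max_S|T(a)|$. In particular $\|T\|^2\le\|T\|_*\|T\|_\infty$. We write $O_*(\delta)$ for a tensor of nuclear norm at most $C\delta$.

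By polarization, $\operatorname{Sym}(x_1\otimes\dots\otimes x_k)$ has a decomposition with $2^k$ terms and weight at most $C\prod_i\|x_i\|$, for $k\le d$. Hence, on bounded sets, the derivatives of $x\mapsto x^{\otimes d}$ are bounded in nuclear norm, and those of $x\mapsto T(x)$ are bounded by $C\|T\|_\infty$. These bounds do not depend on $n$.

**Lemma 1.1.**

*(a) If $X\in(\mathbb R^n)^{\otimes k}$ and $1\le k\le d$, then $\operatorname{Sym}X$ has a decomposition with at most $Cn^{k-1}$ terms and weight at most $Cn^{(k-1)/2}\|X\|$.*

*(b) If $X\in(\mathbb R^n)^{\otimes d}$ has rank at most $s$ as an $n\times n^{d-1}$ matrix, then $\|\operatorname{Sym}X\|_*\le C\sqrt s\,n^{(d-2)/2}\|X\|$.*

*(c) Every $T\in V$ has a decomposition with at most $Cn^{d-1}$ terms and weight at most $C\|T\|_*$.*

*Proof.* (a) Write $X=\sum_J e_J\otimes X_J$, where $e_J$ runs over the standard basis of $(\mathbb R^n)^{\otimes(k-1)}$. Then $\sum_J\|X_J\|\le n^{(k-1)/2}\|X\|$. Polarize each term.

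(b) Write $X=\sum_{j\le s}x_j\otimes Y_j$ with orthonormal $x_j$. Then $\sum_j\|Y_j\|\le\sqrt s\|X\|$. Expand each $Y_j$ as in (a) and polarize.

(c) We use Maurey's sampling argument (see [10]). Write $T=\|T\|_*\,\mathbb E[\sigma a^{\otimes d}]$ with a random pair $(a,\sigma)\in S\times\{\pm1\}$. Some average of $n^{d-1}$ samples has Euclidean error at most $\|T\|_*n^{-(d-1)/2}$. Apply (a) to this error. $\square$

### 1.1. The peaks of a Gaussian form

Let $\phi(z)=(1+d/z)\log(1+z)$. Then $\phi'(z)=d\,z^{-2}\chi(z)$, where
$$
\chi(z)=\frac{z(z+d)}{d(1+z)}-\log(1+z),\qquad \chi(0)=0,\qquad \chi'(z)=\frac{z(z-d+2)}{d(1+z)^2}.
$$
So $\phi$ decreases strictly up to a point $z_*>d-2$ and increases afterwards. At that point,
$$
\log(1+z_*)=\frac{z_*(z_*+d)}{d(1+z_*)},\qquad E^2=\phi(z_*)=\frac{(z_*+d)^2}{d(1+z_*)}>1.\tag{1.2}
$$
For $d=3$ one finds $E\approx1.657$. We put
$$
\lambda=E\sqrt n,\qquad \Omega=N/\lambda .
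$$

From now on, $F$ is a standard Gaussian vector of $V$. W.h.p. $\big|\|F\|^2/N-1\big|\le\varepsilon_n$, and a net argument gives $\mathbb E\|F\|_\infty\le C\sqrt n$.

A *peak* of $F$ with sign $\sigma\in\{\pm1\}$ is a local maximum $b$ of $\sigma F$ on $S$ with $\sigma F(b)>0$. Its *depth* and its normalized Hessian are
$$
t_b=E-\sigma F(b)/\sqrt n,\qquad A_b=-\sigma\nabla^2F(b)/\sqrt n,
$$
where $\nabla^2$ is the Riemannian Hessian, acting on $b^\perp$.

**Proposition 1.2.** *There is $t_0>0$ such that the following hold with probability at least $1-C/n$.*

*(i) $\|F\|_\infty\le(1+C\varepsilon_n)\lambda$.*

*(ii) For every $t\in[\varepsilon_n,t_0]$, at most $e^{Cnt}$ peaks have depth at most $t$.*

*(iii) Every peak of depth at most $t_0$ satisfies $A_b\succeq cI$ and $d\operatorname{tr}A_b^{-1}\le\frac34En$.*

*Proof.* See Appendix A. $\square$

What matters in (iii) is that the constant $\frac34$ is less than one.

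## 2. Optima and optimizers for a Gaussian tensor

### 2.1. Asymptotics of the optimum

Let $H$ be the orthogonal projection of $F$ onto the traceless tensors $\ker\operatorname{Tr}$. W.h.p.,
$$
\|H\|^2\le(1+\varepsilon_n)N,\qquad\|H\|_\infty\le C\lambda,\qquad\|F-H\|_*\le\varepsilon_n\Omega.\tag{2.1}
$$
The second bound follows from $\mathbb E\|H\|_\infty\le\mathbb E\|F\|_\infty$ and Gaussian concentration. For the third, $F-H$ is standard Gaussian in a space of dimension at most $n^{d-2}$. Lemma 1.1(a) then gives $\mathbb E\|F-H\|_*\le Cn^{d-3/2}\le C\Omega/n$.

For a measure $\nu$ on pairs $(a,\sigma)\in S\times\{\pm1\}$, the moment matrix $\Sigma_\nu$ is the operator on $V_{d-1}$ given by $\langle p,\Sigma_\nu p\rangle=\int p(a)^2d\nu$.

**Definition 2.1.** A probability measure $\nu$ on $S\times\{\pm1\}$ is *$\varepsilon$-admissible* if

(a) $\int\big(|\sigma H(a)/\lambda-1|+\|\sigma Ha^{d-1}/\lambda-a\|^2\big)d\nu\le\varepsilon$;

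(b) $\big\|H/\Omega-\int\sigma a^{\otimes d}d\nu\big\|^2\le\varepsilon\,n^{1-d}$;

(c) $\Sigma_\nu$ has at most $\varepsilon n$ eigenvalues below $n^{1-d}/10$.

Correcting the error in (b) by Lemma 1.1(a) would cost $\sqrt\varepsilon$ in relative weight. Moving the atoms costs only $\varepsilon$.

**Lemma 2.2.** *Assume (2.1), and let $\varepsilon\ge\varepsilon_n$. If there is an $\varepsilon$-admissible measure with at most $r$ atoms, then $F$ has a decomposition with at most $r+Cn^{d-1}$ terms and weight at most $(1+C\varepsilon)\Omega$.*

*Proof.* View $R=H/\Omega-\int\sigma a^{\otimes d}d\nu$ as a linear map $V_{d-1}\to\mathbb R^n$. Let $P$ be the spectral projection of $\Sigma_\nu$ onto the eigenvalues below $n^{1-d}/10$. Put
$$
v_a=R(I-P)\Sigma_\nu^{+}\,a^{\otimes(d-1)},
$$
where $\Sigma_\nu^+$ is the pseudo-inverse. Then
$$
\int v_a\otimes a^{\otimes(d-1)}d\nu=R(I-P),\qquad\int\|v_a\|^2d\nu\le10\,n^{d-1}\|R\|^2\le10\,\varepsilon .
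$$
The matrix $RP$ has rank at most $\varepsilon n$, so $\operatorname{Sym}(RP)=O_*(\varepsilon)$ by Lemma 1.1(b). Therefore
$$
H/\Omega=\int\Big(\sigma a^{\otimes d}+\operatorname{Sym}\big(v_a\otimes a^{\otimes(d-1)}\big)\Big)d\nu+O_*(\varepsilon).\tag{2.2}
$$
Taking the inner product with $H/\lambda$ gives
$$
\|H\|^2/N=\int\big(\sigma H(a)/\lambda+\langle v_a,Ha^{d-1}/\lambda\rangle\big)d\nu+O(\varepsilon).
$$
By (2.1), condition (a) and the Cauchy–Schwarz inequality, it follows that $\int\sigma\langle v_a,a\rangle\,d\nu\le C\varepsilon$.

For each atom, set $x=a+\sigma v_a/d$ if $\|v_a\|\le1$, and $x=a$ otherwise. In both cases the integrand of (2.2) is $\sigma x^{\otimes d}+O_*(\|v_a\|^2)$, and
$$
\|x\|^d\le1+\sigma\langle v_a,a\rangle+C\|v_a\|^2 .
$$
Using (2.1) again, $F/\Omega=\int\sigma x^{\otimes d}d\nu+O_*(\varepsilon)$ with $\int\|x\|^dd\nu\le1+C\varepsilon$. Decompose the remainder by Lemma 1.1(c). $\square$

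We now construct an admissible measure. For $a\in S$, let $U_a:\mathbb R^n\to V$ be the isometry defined by
$$
U_aa=a^{\otimes d},\qquad U_av=\sqrt d\,\operatorname{Sym}\big(v\otimes a^{\otimes(d-1)}\big)\quad\text{for }v\perp a .
$$
The standard Gaussian vector $\xi_a=U_a^{\mathsf T}F$ records the value and the gradient of $F$ at $a$. Set
$$
\theta=1-1/n,\qquad u=\big((n-2)E^2-A\log n\big)^{1/2},
$$
where the constant $A$ is fixed in Lemma 2.3. With $\varphi_s$ the density of $\mathcal N(0,sI_n)$, define
$$
K_a(F)=\frac{\varphi_{1-\theta}(\xi_a-\sqrt\theta\,ua)}{\varphi_1(\xi_a)}=\frac{\varphi_{1-\theta}(ua-\sqrt\theta\,\xi_a)}{\varphi_1(ua)}.
$$
This density favors almost critical points of height close to $\lambda$.

Mehler's formula [13] gives $K_a=\sum_{k\ge0}\theta^{k/2}K_a^{(k)}$. Here $K_a^{(k)}=\sum_{|\alpha|=k}h_\alpha(ua)h_\alpha(\xi_a)$, where the $h_\alpha$ are the orthonormal Hermite polynomials. The term $K_a^{(k)}$ lies in the $k$-th Wiener chaos of $F$, and
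$$
K_a^{(0)}=1,\qquad K_a^{(1)}=uF(a),\qquad 2K_a^{(2)}=u^2\big(F(a)^2-1\big)-\big(\|\xi_a\|^2-n\big).\tag{2.3}
$$
Write $K_a^{\ge k}=\sum_{i\ge k}\theta^{i/2}K_a^{(i)}$. The next two lemmas are proved in Appendix B.

**Lemma 2.3.** *If $A$ is large enough in terms of $d$, then for $1\le k\le4$ and $0\le j\le2d$,*
$$
\mathbb E\Big\|\int K_a^{\ge k}\,a^{\otimes j}\,da\Big\|^2\le C\,n^{-(j+k(d-2))/2}.
$$

**Lemma 2.4.** *W.h.p., every $p\in V_{d-1}$ with $\int p(a)\,da=0$ satisfies*
$$
\int\mathbb E\big[K_a^{(2)}\,\big|\,H\big]\,p(a)^2\,da\ \ge\ -\frac12\int p(a)^2\,da .
$$

**Proposition 2.5.** *W.h.p. there is a $C\varepsilon_n$-admissible measure $\nu$ for which $\Sigma_\nu$ has at most $C\log n$ eigenvalues below $n^{1-d}/5$.*

*Proof.* Let $\tilde\nu$ have density $\frac12\mathbb E[K_a(\sigma F)\mid H]$ on each copy $S\times\{\sigma\}$ of the sphere. Let $\nu=\tilde\nu/|\tilde\nu|$, where $|\tilde\nu|$ is the total mass. Integrals of functions of $a$ against $\tilde\nu$ involve only the even terms of Mehler's formula. Integrals with a factor $\sigma$ involve only the odd terms.

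Put $n_j=n(n+2)\cdots(n+2j-2)$. For a form $Q$ of degree $2j$ and $x\sim\mathcal N(0,I_n)$,
$$
\int Q(a)\,da=\mathbb E_xQ(x)/n_j.\tag{2.4}
$$
Since $H$ is traceless, this gives $\int H(a)a^{\otimes d}da=(d!/n_d)H$.

**1. Mass and condition (b).** Conditioning on $H$ and taking even or odd parts are contractions of $L^2$. Apply Lemma 2.3 with $(k,j)=(2,0)$, $(3,d)$ and $(4,2d-2)$, followed by Markov's inequality. Since $d\ge3$, w.h.p.
$$
\big(|\tilde\nu|-1\big)^2\le\varepsilon_n,\qquad\Big\|\int\sigma a^{\otimes d}d\tilde\nu-\frac{\sqrt\theta\,u\,d!}{n_d}H\Big\|^2\le\varepsilon_nn^{1-d},\qquad\|\mathcal E\|_{\rm HS}^2\le n^{2-2d}\log n .
$$
Here $\mathcal E$ is the contribution to $\Sigma_{\tilde\nu}$ of the terms of order at least 4. We have $\sqrt\theta\,u\,d!/n_d=(1+O(\varepsilon_n))/\Omega$ and $\|H/\Omega\|^2\le Cn^{1-d}$. Condition (b) follows.

**2. Condition (c).** Keeping only the top Hermite component of $p(x)$ in (2.4), we get
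$$
\int p^2da\ge(d-1)!\,\|p\|^2/n_{d-1}\ge n^{1-d}\|p\|^2 .
$$
By Lemma 2.4, the form $\Sigma_{\tilde\nu}-\mathcal E$ is at least $n^{1-d}/2$ on a subspace of codimension at most one. Also, $\mathcal E$ has at most $16\log n$ eigenvalues below $-n^{1-d}/4$. Hence $\Sigma_\nu$ is at least $n^{1-d}/5$ on a subspace of codimension at most $1+16\log n$.

**3. Condition (a).** Let $\Pi$ be the projection onto $(\ker\operatorname{Tr})^\perp$. On forms of degree $d$, we have $\operatorname{Tr}=\Delta/(d(d-1))$, and its adjoint is multiplication by $\|x\|^2$. For $p\in V_{d-2}$,
$$
\Delta(\|x\|^2p)=(2n+4d-8)\,p+\|x\|^2\Delta p,
$$
and the operator $\|x\|^2\Delta$ is positive semidefinite. So $\operatorname{Tr}\operatorname{Tr}^{\mathsf T}\succeq cnI$, which gives $\|\Pi T\|^2\le(C/n)\|\operatorname{Tr}T\|^2$. Each $U_av$ is a form in two variables, so $\|\operatorname{Tr}U_av\|\le C\|v\|$. Therefore $U_a^{\mathsf T}\Pi U_a\preceq(C/n)I$.

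Under the probability measure $K_a\,d\mathbb P$, the tensor $F$ is Gaussian with mean $\sqrt\theta\,u\,a^{\otimes d}$ and covariance $I-\theta U_aU_a^{\mathsf T}$. The vector $\xi_a-\sqrt\theta\,ua$ is then centered, with covariance $I/n$. The vector $U_a^{\mathsf T}\Pi F$ has mean of norm at most $C/\sqrt n$ and covariance at most $(C/n)I$. Since $U_a^{\mathsf T}H=\xi_a-U_a^{\mathsf T}\Pi F$, we obtain
$$
\mathbb E\Big[K_a\Big(\frac{|H(a)-\sqrt\theta\,u|}{\lambda}+\frac{\|Ha^{d-1}-\sqrt\theta\,ua\|^2}{\lambda^2}\Big)\Big]\le\frac Cn .
$$
The same bound holds for $-F$. Integrate over $a$, apply Markov's inequality, and use $\sqrt\theta\,u/\lambda=1+O(\varepsilon_n)$. This proves (a). $\square$

**Theorem 2.6.** *W.h.p.,*
$$
\mathfrak p^{[r]}(F)\le\Big(1+C\varepsilon_n+C\frac{n^{d-1}}r\Big)\Omega\qquad\text{for all }r\ge Cn^{d-1}\log n,\tag{2.5}
$$
*and*
$$
\|F\|_*=(1+O(\varepsilon_n))\,\Omega,\qquad\|F\|_\infty=(1+O(\varepsilon_n))\,\lambda,\qquad\|F\|^2=(1+O(\varepsilon_n))\,N.\tag{2.6}
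$$

*Proof.* Fix $F$ for which (2.1) and Proposition 2.5 hold. Let $\hat\nu$ be the empirical measure of $s=\lfloor r/2\rfloor$ independent samples from $\nu$.

With probability at least $3/4$, the integral in (a) grows by a factor at most 4. With probability at least $3/4$, the tensor $\int\sigma a^{\otimes d}d(\hat\nu-\nu)$ has squared norm at most $4/s$.

Now restrict to the eigenspaces of $\Sigma_\nu$ with eigenvalue at least $n^{1-d}/5$. By the matrix Chernoff inequality [22, Theorem 5.1.1], the form $\Sigma_{\hat\nu}$ is at least $n^{1-d}/10$ there, except with probability $n^{d-1}\exp(-sn^{1-d}/40)<1/4$.

So some $\hat\nu$ is $C(\varepsilon_n+n^{d-1}/r)$-admissible, and Lemma 2.2 gives (2.5). Letting $r\to\infty$ gives $\|F\|_*\le(1+C\varepsilon_n)\Omega$. Proposition 1.2(i) bounds $\|F\|_\infty$ from above. Both lower bounds then follow from $\|F\|_*\|F\|_\infty\ge\|F\|^2\ge(1-\varepsilon_n)\Omega\lambda$. $\square$

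### 2.2. Support of the optimizers

By (2.6), an almost optimal decomposition places most of its weight near high peaks of $F$. When a small noise $\tau G$ is added to a tensor, these peaks move, to first order, linearly in $G$. Proposition 1.2(iii) implies that this motion reproduces only part of the noise. The rest must be carried by the choice of peaks and weights, and a short decomposition offers too few choices.

Let $\mathcal G\subset V$ be the set of tensors that satisfy (2.6), with the constants of Theorem 2.6.

**Proposition 2.7.** *There are $\eta,\tau_0,c_1\in(0,1)$, depending only on $d$, with the following property. Let $\varepsilon_n\le\tau^2\le\tau_0^2$ and $r=\lfloor c_1n^{d-1}/\tau^2\rfloor$. The probability that $F$ lies in $\mathcal G$ and has a decomposition with at most $r$ terms and weight at most*
$$
(1+\eta^2\tau^2)\,\|F\|^2/\|F\|_\infty
$$
*is at most $C/n$.*

*Proof.* The constants $c,C$ below do not depend on $\eta,\tau_0,c_1$. Write
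$$
F=\sqrt{1-\tau^2}\,F_0+\tau G
$$
with independent standard Gaussian tensors $F_0$ and $G$. Fix $F_0$ satisfying Proposition 1.2. In this proof, a peak is a peak of $F_0$ of depth at most $t_0$. Let $f,f_0,g$ denote $F,F_0,G$ divided by $\sqrt n$.

**1. A convex set of negligible tensors.** For a peak $b$, let $s_b=\max(t_b,\varepsilon_n)^{1/2}$. Let $D$ be the convex hull of the tensors $\pm a^{\otimes d}$ for $a\in S$, and $\pm b^{\otimes d}/s_b$ for peaks $b$.

By Proposition 1.2(ii), $\sum_be^{-Cns_b^2}\le1/n$ for a suitable $C$. Since $\mathbb P(|g(b)|\ge ys_b)\le2e^{-y^2ns_b^2/2}$, a union bound shows that the Gaussian width of $D$ satisfies
$$
w(D):=\mathbb E\max_{T\in D}\langle G,T\rangle\le C\sqrt n .\tag{2.7}
$$
Together with concentration of $\|G\|_\infty$, it also shows that, outside an event of probability $C/n$,
$$
\|g\|_\infty\le C\qquad\text{and}\qquad|g(b)|\le Cs_b\ \text{ for all peaks }b.\tag{2.8}
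$$

Assume (2.8), so that $\|f-f_0-\tau g\|_\infty\le C\tau^2$. Assume also that $F\in\mathcal G$ and that $F=\sum_i\omega_i\sigma_ia_i^{\otimes d}$, with $\omega_i>0$, is a decomposition as in the statement.

Define the deficits $\delta_i=\|f\|_\infty-\sigma_if(a_i)\ge0$. Since $\sum_i\omega_i\sigma_iF(a_i)=\|F\|^2$, we have $\sum_i\omega_i\delta_i\le\eta^2\tau^2\|F\|^2/\sqrt n$. For $\tau_0$ small, (2.6) and the Cauchy–Schwarz inequality give
$$
\sum_i\omega_i\le\frac{16}{15}\,\Omega,\qquad\sum_i\omega_i\sqrt{\delta_i}\le C\eta\tau\,\Omega.\tag{2.9}
$$

**2. Location of the atoms.** For a peak $b$, let $J_b:b^\perp\to V$ be the derivative of $a\mapsto a^{\otimes d}$ at $b$. It satisfies $J_b^{\mathsf T}J_b=dI$. Put $M_b=J_bA_b^{-1}J_b^{\mathsf T}/\sqrt n$. By Proposition 1.2(iii),
$$
M_b\succeq0,\qquad\operatorname{tr}M_b\le\tfrac34\lambda.\tag{2.10}
$$
We claim that there is a constant $\delta_0>0$ such that the following holds when $\tau_0$ is small. For each atom $(a,\sigma)$ of deficit $\delta\le\delta_0$, there is a peak $b$ of sign $\sigma$ with
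$$
s_b+\|a-b\|\le C(\tau+\sqrt\delta),\qquad\sigma a^{\otimes d}=\sigma b^{\otimes d}+\tau M_bG+O_*(\sqrt\delta+\tau^2).\tag{2.11}
$$

Changing the signs of $F,F_0,G$ if necessary, we may take $\sigma=1$. Then $f_0(a)>E-t_1$, where $t_1=\delta_0+C\tau_0$. Let $b$ maximize $f_0$ on the connected component of $\{f_0\ge E-t_1\}$ that contains $a$. For $t_1\le t_0$, the point $b$ is a peak.

Since $A_b\succeq cI$ and third derivatives are bounded, there is a constant $c'>0$ such that
$$
f_0(\exp_bv)\le f_0(b)-c\|v\|^2\qquad\text{for }\|v\|\le c'.
$$
Moreover $f_0(b)\le E+C\varepsilon_n$. For $t_1$ small, the component therefore misses the geodesic sphere $\|v\|=c'$. Hence $a=\exp_bv$ with $\|v\|<c'$, and
$$
-\delta\le f(a)-f(b)\le-c\|v\|^2+C\tau\|v\| .
$$
This yields $\|v\|\le C(\tau+\sqrt\delta)$ and $f(b)\ge f(a)-C\tau^2\ge E-\delta-C\tau^2$. By (2.8) and $\varepsilon_n\le\tau^2$, we get $s_b^2\le\delta+C\tau^2+C\tau s_b$. The first part of (2.11) follows.

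The function $f\circ\exp_b$ has bounded second derivatives, and its value at $v$ is within $\delta$ of its supremum. Its gradient at $v$ is therefore $O(\sqrt\delta)$. By Taylor's formula, this gradient equals
$$
-A_bv+\tau J_b^{\mathsf T}G/\sqrt n+O(\|v\|^2+\tau^2).
$$
Thus $v=\tau A_b^{-1}J_b^{\mathsf T}G/\sqrt n+O(\sqrt\delta+\tau^2)$. Substituting into $a^{\otimes d}=b^{\otimes d}+J_bv+O_*(\|v\|^2)$ proves the claim.

**3. Encoding the decomposition.** Take $\tau_0^2\le\delta_0$, and let $\mathcal I=\{i:\delta_i\le\tau^2\}$.

For $i\notin\mathcal I$ we have $a_i^{\otimes d}\in C\sqrt{\delta_i}\,D$. This is immediate if $\delta_i>\delta_0$. Otherwise it follows from the first part of (2.11), because $b^{\otimes d}\in s_bD$.

For $i\in\mathcal I$, let $b_i$ be the peak given by (2.11). Round $\omega_i$ down to a multiple $\tilde\omega_i$ of $\tau^2\Omega/r$. The rounding changes the decomposed tensor by $O_*(\tau^2\Omega)$. Set
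$$
M=\sum_{i\in\mathcal I}\tilde\omega_iM_{b_i},\qquad Z=\sum_{i\in\mathcal I}\tilde\omega_i\sigma_ib_i^{\otimes d}-\sqrt{1-\tau^2}\,F_0 .
$$
Summing over the atoms and using (2.9)–(2.11), we obtain
$$
(I-M)G\in Z/\tau+C(\eta+\tau)\,\Omega\,D,\qquad M\succeq0,\qquad\operatorname{tr}M\le\tfrac45N.\tag{2.12}
$$

Given $F_0$, the pair $(M,Z)$ is determined by the list $(b_i,\tilde\omega_i)_{i\in\mathcal I}$. Each $b_i$ has depth at most $C\tau^2$, which leaves at most $e^{Cn\tau^2}$ choices. Each $\tilde\omega_i$ has at most $n^C\le e^{Cn\tau^2}$ possible values. The number of lists is thus at most $e^{Crn\tau^2}\le e^{Cc_1N}$.

**4. Each list is unlikely.** Fix a list with $\operatorname{tr}M\le\frac45N$. The eigenvectors of $M$ with eigenvalue at most $9/10$ span a subspace of dimension $m\ge N/9$. Let $P$ be the projection onto it. Let $B$ equal $(I-M)^{-1}$ on this subspace and zero on its orthogonal complement, so that $\|B\|_{\rm op}\le10$.

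By (2.12), $PG$ lies in a fixed translate of $D'=C(\eta+\tau)\Omega\,BD$. The Sudakov–Fernique inequality gives $w(BD)\le10\,w(D)$. So $w(D')\le C(\eta+\tau)N$ by (2.7).

By Urysohn's inequality [17], the $m$-dimensional volume of $D'$ is at most that of the ball with the same width, hence at most $(Cw(D')/m)^m$. The density of $PG$ is bounded by 1. The inclusion in (2.12) therefore has probability at most
$$
\big(C(\eta+\tau)\big)^m\le e^{-N/9},
$$
once $\eta$ and $\tau_0$ are small. Choose $c_1$ so that there are at most $e^{N/18}$ lists, and sum over the lists. $\square$

**Theorem 2.8.** *There are $c,C>0$ such that w.h.p.*
$$
\mathfrak p^{[r]}(F)\ge\Big(1+c\,\frac{n^{d-1}}r\Big)\mathfrak p^*(F)\qquad\text{for all }n^{d-1}\le r\le\frac{c\,n^d}{\log n},
$$
$$
\mathfrak p^{[r]}(F)\le\Big(1+C\,\frac{n^{d-1}}r\Big)\mathfrak p^*(F)\qquad\text{for all }Cn^{d-1}\log n\le r\le\frac{n^d}{\log n}.
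$$
*In particular, every minimizer of (1.1) for $F$ has at least $c\,n^d/\log n$ points in its support.*

*Proof.* The upper bound follows from Theorem 2.6, because $\varepsilon_n\le n^{d-1}/r$ in the stated range.

For the lower bound, consider the $O(\log n)$ values $\tau^2=2^{-j}\tau_0^2\ge\varepsilon_n$, with $j\ge0$. W.h.p. $F\in\mathcal G$ and none of the corresponding events of Proposition 2.7 occurs.

Let $n^{d-1}\le r\le c_2n^d/\log n$. Take the largest $\tau^2=2^{-j}\tau_0^2$ not exceeding $c_1n^{d-1}/r$. Then $\tau^2\ge cn^{d-1}/r\ge c\,\varepsilon_n/c_2$. For $c_2$ small, this is one of the values above, and (2.6) gives
$$
\mathfrak p^{[r]}(F)\ge(1+\eta^2\tau^2)\frac{\|F\|^2}{\|F\|_\infty}\ge(1+\eta^2\tau^2)(1-C\varepsilon_n)\,\mathfrak p^*(F)\ge\Big(1+\frac{\eta^2\tau^2}2\Big)\mathfrak p^*(F).\qquad\square
$$

*Remark 2.9.* The nuclear rank of [11] also allows non-symmetric terms $x_1\otimes\dots\otimes x_d$. This changes only the constant. By [11, Theorem 5.1 and Proposition 4.3], applied in the span of the $x_i$, the symmetrization of such a term has a symmetric decomposition of no larger weight with at most $\binom{2d-1}{d}$ terms.

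## 3. Application to the trace objective

We turn to the program for real decompositions in [12]. Fix $d'$ with $2d'>d$, and let $\Psi(\xi)=\sum_{|\alpha|\le d'}\xi^{2\alpha}$. Then $\langle\mu,\Psi\rangle$ is the trace of the moment matrix of $\mu$ in degree $d'$.

Let $\mathbb B$ be the unit ball of $\mathbb R^n$. For a symmetric tensor $F$ of order $d$ on $\mathbb R^{n+1}$ and a mass bound $L$, the program reads
$$
\begin{aligned}
\min\ \ &\langle\mu_+,\Psi\rangle+\langle\mu_-,\Psi\rangle\\
\text{s.t.}\ \ &\textstyle\int(1,\xi)^{\otimes d}\,d(\mu_+-\mu_-)=F,\\
&\langle\mu_+,1\rangle+\langle\mu_-,1\rangle\le L,\qquad\mu_+,\mu_-\in\mathcal M_+(\mathbb B).
\end{aligned}\tag{3.1}
$$
This program is not rotation invariant. We can still treat it, because Theorem 2.8 also covers almost optimal decompositions. In this section, constants may depend on $d'$.

**Theorem 3.1.** *Let $F$ be a standard Gaussian symmetric tensor of order $d$ on $\mathbb R^{n+1}$. The following hold w.h.p.*

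*(i) For $L\ge C\Omega$, program (3.1) has a feasible point with at most $Cn^{d-1}$ atoms.*

*(ii) For every $L$ such that (3.1) is feasible, every minimizer has at least $c\,n^d/\log n$ points in its support.*

*Proof.* Let $F_k\in V_k$ be obtained from $F$ by setting $d-k$ indices equal to $0$ and letting the others run over $1,\dots,n$. For $\mu=\mu_+-\mu_-$, the moment constraints are $\int\xi^{\otimes k}d\mu=F_k$ for $0\le k\le d$. The tensor $F_d$ is standard Gaussian in $V$, and $\mathbb E\|F_k\|^2\le n^k$.

**1. Prescribing one moment at a time.** Choose numbers $c_{kj}$ with $\sum_{j=0}^dc_{kj}(j/d)^l=\mathbf 1_{l=k}$ for $0\le k,l\le d$. Given a decomposition of $T\in V_k$, replace each Dirac mass $\delta_a$ by $\sum_jc_{kj}\delta_{ja/d}$. The resulting signed measure has $k$-th moment $T$, and its other moments of order at most $d$ vanish. The number of atoms and the mass grow by a constant factor. For $k=0$, use a multiple of $\delta_0$.

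Applying this to each $F_k$, with the decompositions of Lemma 1.1(a), proves (i).

**2. A feasible point of low cost.** Let $\psi(t)=\sum_{k\le d'}t^{2k}/k!$, so that $\psi(\|\xi\|)=\sum_{|\alpha|\le d'}\xi^{2\alpha}/\alpha!$. Since $\psi'(t)\le2t\psi(t)$, the function $\psi(t)/t^d$ decreases on $(0,1]$. Hence
$$
\Psi(\xi)\ge\psi(1)\|\xi\|^d\ \text{ on }\mathbb B,\qquad0\le\Psi(a)-\psi(1)\le C\sum_ia_i^4\ \text{ on }S.\tag{3.2}
$$
The mean of $\sum_ia_i^4$ on $S$ is $O(1/n)$. Rotate $F_d$ together with a minimizer of (1.1) by an independent Haar rotation, which preserves the law of $F_d$. By Markov's inequality, w.h.p. $F_d$ has a minimizer $\mu$ with
$$
\int\Psi\,d|\mu|\le(\psi(1)+\varepsilon_n)\|F_d\|_* .
$$

Replace $\mu$ by $\frac12(\mu+(-1)^d\check\mu)$, where $\check\mu$ is its image under $a\mapsto-a$. Neither its mass nor its cost increases. Its moment of order $d-2j$ is $\operatorname{Tr}^jF_d$, and its moments of the other parity vanish.

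We have $\mathbb E\|\operatorname{Tr}^jF_d\|^2\le n^{d-j}$. So w.h.p. each moment of order $k<d$ differs from $F_k$ by at most $n^{(d-1)/2}\log n$ in norm. By Step 1 and Lemma 1.1(a), these errors can be corrected with additional mass $Cn^{d-3/2}\log n\le C\varepsilon_n\Omega$.

Since $\Psi\le d'+1$ on $\mathbb B$, we obtain a solution of the moment constraints with mass at most $L_0$ and cost at most $\psi(1)L_0$, where $L_0=(1+C\varepsilon_n)\|F_d\|_*$.

**3. The minimizers.** Every minimizer of (3.1) satisfies
$$
\int\|\xi\|^d\,d(\mu_++\mu_-)\le L_0 .
$$
For $L\ge L_0$, this follows from Step 2 and (3.2). For $L<L_0$, it follows from the mass constraint.

If the minimizer has $r$ atoms, projecting the nonzero ones onto $S$ gives $\mathfrak p^{[r]}(F_d)\le(1+C\varepsilon_n)\,\mathfrak p^*(F_d)$. On the other hand, for small $c_3$ and $r_0=\lfloor c_3n^d/\log n\rfloor$, Theorem 2.8 gives
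$$
\mathfrak p^{[r_0]}(F_d)\ge(1+c\,\varepsilon_n/c_3)\,\mathfrak p^*(F_d).
$$
Taking $c_3$ small enough forces $r>r_0$. $\square$

*Remark 3.2.* Suppose that an optimizer of a Moment-SoS relaxation of (3.1) agrees, up to degree $2d'$, with a pair of atomic measures on $\mathbb B$. This is the situation in which a decomposition is extracted by flat truncation. The pair then minimizes (3.1), so Theorem 3.1(ii) applies at every relaxation order.

## 4. Conclusion

For a typical real symmetric tensor of order $d\ge3$, we have determined the optimum of the GMP (1.1) asymptotically, and the number of terms needed to attain it up to a logarithm. The weight and the trace are poor proxies for the rank of such tensors: their minimizers have at least $cn/\log n$ times as many atoms as necessary. The extra atoms gain very little, since $O(n^{d-1}\log n)$ terms already achieve a weight of $(1+o(1))\mathfrak p^*(F)$.

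Three questions remain open.

(i) Our bounds leave a factor $\log n$ between the nuclear rank and $N$. The trace computed in Appendix A suggests that the nuclear rank is asymptotic to $Nz_*/(z_*+d)$, about $0.377N$ for $d=3$. We have not proved this.

(ii) We have not treated complex or non-symmetric Gaussian tensors, or positive decompositions.

(iii) We do not know whether a reweighted sequence of moment problems can reach $O(n^{d-1})$ atoms.

## Appendix A. Counting peaks

*Proof of Proposition 1.2.* By symmetry, it suffices to consider local maxima of $F$. Let $m=n-1$, and let $X$ be an $m\times m$ GOE matrix with off-diagonal variance $1/m$. We use two standard facts. First, $\mathbb P(\|X\|_{\rm op}>2+t)\le2e^{-mt^2/4}$. Second, for a fixed smooth function $h$ with compact support,
$$
\mathbb E\operatorname{tr}h(X)=m\int h\,d\mathrm{sc}+O(1),
$$
where $\mathrm{sc}$ is the semicircle law on $[-2,2]$ [14, 18]. By the first fact, the second extends to smooth functions of polynomial growth.

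Write the value at a critical point as $(E+s)\sqrt m$, and put $y_s=(E+s)\sqrt{d/(d-1)}$. Conditionally on the value and the gradient, $-\nabla^2F$ has the law of $\sqrt{d(d-1)m}\,(y_s-X)$. Let $\mathcal B$ be a rotation invariant event concerning $X$. By the Kac–Rice formula [3, Lemmas 3.1 and 3.2], the expected number of local maxima at which $\mathcal B$ holds has the following density in $s$:
$$
\operatorname{vol}(S)\Big(\frac{(d-1)m}{2\pi}\Big)^{m/2}\sqrt{\frac m{2\pi}}\;e^{-m(E+s)^2/2}\;\mathbb E\big[\det(y_s-X)\,\mathbf 1_{y_s\succeq X}\,\mathbf 1_{\mathcal B}\big].\tag{A.1}
$$
Stirling's formula gives $\operatorname{vol}(S)\le C(2\pi e/m)^{m/2}$.

Let $\zeta=\sqrt{(1+z_*)/(d-1)}>1$. By (1.2), $y_0=\zeta+1/\zeta>2$, and so
$$
\int\log(y_0-x)\,d\mathrm{sc}(x)=\log\zeta+\frac1{2\zeta^2},\qquad\int\frac{d\mathrm{sc}(x)}{y_0-x}=\frac1\zeta .
$$
Put $\kappa=(y_0-2)/3$. Choose a smooth concave function $h$ on $\mathbb R$, with $h'$ and $h''$ bounded, such that $h\ge\log$ on $(0,\infty)$ and $h=\log$ on $[\kappa,\infty)$. Set $\Lambda=\operatorname{tr}h(y_0-X)$ and $\Lambda'=\operatorname{tr}h'(y_0-X)$. By concavity,
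$$
\det(y_s-X)\,\mathbf 1_{y_s\succeq X}\le\exp\big(\Lambda+(y_s-y_0)\Lambda'\big).
$$
Both $\Lambda$ and $\Lambda'$ are $C$-Lipschitz functions of standard Gaussian variables. By the Cauchy–Schwarz inequality and Gaussian concentration, the expectation in (A.1) is at most
$$
\mathbb P(\mathcal B)^{1/2}\exp\Big(m\Big(\log\zeta+\frac1{2\zeta^2}+\frac{y_s-y_0}\zeta\Big)+C(1+s^2)\Big).
$$
The identities (1.2) give
$$
1+\log(d-1)+2\log\zeta+\zeta^{-2}=E^2,\qquad\frac{y_s-y_0}{\zeta}=\frac{d}{z_*+d}\,Es .
$$
With $\gamma=Ez_*/(z_*+d)>0$, we conclude that for all $s\in\mathbb R$ the density (A.1) is at most
$$
C\sqrt m\;e^{-\gamma ms}\;\mathbb P(\mathcal B)^{1/2}.\tag{A.2}
$$

First let $\mathcal B$ be the sure event. Integrating (A.2) over $s\ge C\varepsilon_n$ proves (i).

A peak of depth at most $t$ has $s\ge-t$. The expected number of peaks of depth at most $j/n$ is therefore at most $Ce^{\gamma j}$. This number exceeds $e^{(\gamma+1)j}$ with probability at most $Ce^{-j}$. Summing over integers $j\ge\log n$ proves (ii).

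For (iii), fix a small constant $\kappa'>0$ and let
$$
\mathcal B=\{\|X\|_{\rm op}>2+\kappa\}\cup\{\Lambda'>m(1/\zeta+\kappa')\}.
$$
Then $\mathbb P(\mathcal B)\le Ce^{-cm}$. For $t_0$ small, (A.2) shows that, outside an event of exponentially small probability, $\mathcal B$ fails at every peak of depth at most $t_0$.

By (i), such a peak has $|s|\le t_0$. Hence $y_s-X\succeq\kappa I$ and $\operatorname{tr}(y_s-X)^{-1}\le m(1/\zeta+\kappa'+Ct_0)$. It follows that $A_b\succeq cI$ and
$$
\frac d{En}\operatorname{tr}A_b^{-1}\le\frac d{z_*+d}+C(\kappa'+t_0).
$$
Since $z_*>d-2$, we have $d/(z_*+d)<d/(2d-2)\le3/4$. Choosing first $\kappa'$ and then $t_0$ small proves (iii). $\square$

## Appendix B. Hermite estimates

*Proof of Lemma 2.3.* For $a,b\in S$, put $q=\langle a,b\rangle$ and $\rho_i(q)=\mathbb E[K_a^{(i)}K_b^{(i)}]$. Let $\rho=\sum_i\theta^i\rho_i=\mathbb E[K_aK_b]$. The quantity to be bounded is
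$$
\iint q^j\sum_{i\ge k}\theta^i\rho_i(q)\,da\,db.\tag{B.1}
$$
The density of $q$ is at most $\sqrt n\,(1-q^2)^{(n-3)/2}$.

**1. A formula for $\rho$.** Let $|q|<1$ and $s=\sqrt{1-q^2}$. Express $\xi_a$ in the basis made of $a$, $(b-qa)/s$ and an orthonormal basis of $\{a,b\}^\perp$. Do the same for $\xi_b$, with $a$ and $b$ exchanged. The cross-covariance is then $\Gamma=\Gamma_2\oplus q^{d-1}I_{n-2}$, where
$$
\Gamma_2=\begin{pmatrix}q^d&\sqrt d\,q^{d-1}s\\ \sqrt d\,q^{d-1}s&(d-1)q^{d-2}s^2-q^d\end{pmatrix},\qquad\det\Gamma_2=-q^{2d-2}.
$$
Put $w=\theta q^{d-2}$ and
$$
D_\pm=\det(I\pm\theta\Gamma_2)=1-w^2q^2\pm(d-1)w(1-q^2).
$$
Since $\|\Gamma_2\|_{\rm op}\le1$, we have $D_\pm\ge(1-\theta)^2=n^{-2}$.

The second expression for $K_a$ shows that $\varphi_1(ua)\varphi_1(ub)\,\rho$ is the joint density, at $(ua,ub)$, of two standard Gaussian vectors with cross-covariance $\theta\Gamma$. Hence
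$$
\rho=(1-w^2q^2)^{-(n-2)/2}\,(D_+D_-)^{-1/2}\,e^{u^2\Phi},\tag{B.2}
$$
where
$$
\Phi=1-\big[(I+\theta\Gamma_2)^{-1}\big]_{11}=\frac{q^2w(1-w)}{D_+}.
$$
Formula (B.2) holds for every $\theta\in[0,1)$. So $\theta^i\rho_i$ is the term of degree $i$ in its Taylor series in $w$.

**2. The region $|q|\le n^{-2/5}$.** As a function of complex $w$, the right side of (B.2) is analytic and bounded by $C$ on the disc $|w|\le c/(1+nq^2)$. For large $n$, the actual value of $w$ lies in the disc of half this radius. Cauchy's estimates give
$$
\Big|\sum_{i\ge k}\theta^i\rho_i(q)\Big|\le C\big(|q|^{d-2}(1+nq^2)\big)^k .
$$
The moments of $\sqrt n\,|q|$ of any fixed order are bounded. This region therefore contributes at most $Cn^{-(j+k(d-2))/2}$ to (B.1).

**3. The region $|q|>n^{-2/5}$.** This region has measure at most $2e^{-n^{1/5}/2}$, and $|\rho_i|\le\mathbb E(K_a^{(i)})^2\le n^C$ for $i<k$. So it is enough to bound the integral of $\rho$ over it.

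Define $z$ by $1+z=(1-w^2q^2)/(1-q^2)$. By the inequality of arithmetic and geometric means,
$$
1+z\ge\sum_{i=0}^{d-2}q^{2i}\ge(d-1)|q|^{d-2}\ge(d-1)|w| .
$$
The first inequality also gives $z\ge q^2$.

We claim that $\Phi\le z/(2(z+d))$. For $w\le0$ this is clear, because $\Phi\le0$. For $w>0$ we have
$$
\Phi=\frac{zw}{(1+w)(1+z+(d-1)w)},
$$
and
$$
(1+w)\big(1+z+(d-1)w\big)-2w(z+d)=(1-w)\big(1+z-(d-1)w\big)\ge0 .
$$
This proves the claim.

By (B.2), the product of $\rho$ and the density of $q$ is therefore at most
$$
\frac{n^{5/2}}{\sqrt{1-q^2}}\exp\Big(-\frac z{2(z+d)}\Big[(n-2)\big(\phi(z)-E^2\big)+A\log n\Big]\Big).
$$
If $z\le z_*/2$, then $\phi(z)-E^2\ge c$ and $z\ge n^{-4/5}$, so the exponential is at most $e^{-cn^{1/5}}$. If $z>z_*/2$, it is at most $n^{-cA}$, because $\phi\ge E^2$. For $A$ large, this region contributes at most $n^{-3d}$, which is within the required bound. $\square$

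*Proof of Lemma 2.4.* Let $x\sim\mathcal N(0,I_n)$. For a tensor $X$ of order $j$, let $I_j(X)$ be the Wick polynomial in $x$ with leading term $\langle X,x^{\otimes j}\rangle$. We use the following facts [13]:

- Wick polynomials of different orders are orthogonal, and $\mathbb E_x[I_j(X)I_j(Y)]=j!\langle\operatorname{Sym}X,\operatorname{Sym}Y\rangle$.
- If $X$ is symmetric and traceless, then $I_j(X)=X(x)$.
- If $X$ and $Y$ are symmetric and $\otimes_k$ contracts $k$ pairs of indices, then
$$
I_j(X)I_{j'}(Y)=\sum_kk!\binom jk\binom{j'}kI_{j+j'-2k}(X\otimes_kY).\tag{B.3}
$$

**1. Reduction to flattenings.** We have $\|\xi_a\|^2=d\|Fa^{d-1}\|^2-(d-1)F(a)^2$. By (2.3), $2\,\mathbb E[K_a^{(2)}\mid H]$ equals
$$
(u^2+d-1)H(a)^2-d\|Ha^{d-1}\|^2
$$
minus its expectation. Put $Z_k=H\otimes_kH-\mathbb E[H\otimes_kH]$. By (2.4) and (B.3),
$$
2\int\mathbb E[K_a^{(2)}\mid H]\,p^2\,da=\frac1{n_{2d-2}}\sum_{k=1}^d\gamma_k\,\mathbb E_x\big[I_{2d-2k}(Z_k)\,p(x)^2\big],\tag{B.4}
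$$
where
$$
\gamma_k=\frac{u^2+d-1}{n+4d-4}\,k!\binom dk^2-d\,(k-1)!\binom{d-1}{k-1}^2 .
$$
The term $k=0$ is absent because $\deg p^2<2d$. The $\gamma_k$ are bounded, and $\gamma_1\to E^2d^2-d>0$.

Write $p(x)=\sum_{j\le d-1}I_j(p_j)$ with $p_j\in V_j$. Then $p_0=0$ by assumption, and $\sum_j\|p_j\|^2\le n_{d-1}\int p^2da$. Expand $p^2$ by (B.3). Each expectation in (B.4) becomes a sum of boundedly many terms
$$
\langle p_j,(M\otimes I)\,p_{j'}\rangle,
$$
with bounded positive coefficients. The identity factor acts on the indices shared by $p_j$ and $p_{j'}$, and $M$ is a flattening of $Z_k$.

Let $m=d-k$. The rows of $M$ carry $i$ free indices of the first factor $H$ and $i'$ of the second. The columns carry the remaining $2m-i-i'$ indices. Both $i+i'$ and $2m-i-i'$ are at most $d-1$.

**2. Norms of the flattenings.** We show that
$$
\mathbb E\|M\|_{\rm op}\le C\sqrt{\log n}\;n^{\beta/2},\qquad\beta=\max\{m+|i-i'|,\ k+i+i',\ k+2m-i-i'\}.\tag{B.5}
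$$
This is a bound of graph matrix type [1, 4]. Realize $H$ as the projection of a tensor $Y$ with independent standard Gaussian entries, and let $Y'$ be an independent copy. Then $Z_k=\mathbb E[Y\otimes_kY-Y'\otimes_kY'\mid H]$. By rotation invariance of the pair $(Y,Y')$, the tensor inside this expectation has the law of $Y\otimes_kY'+Y'\otimes_kY$. Jensen's inequality gives
$$
\mathbb E\|M\|_{\rm op}\le2\,\mathbb E\Big\|\sum_{J\in[n]^k}Y_J\otimes Y_J'\Big\|_{\rm op},
$$
where $Y_J$ and $Y'_J$ are independent Gaussian matrices of sizes $n^i\times n^{m-i}$ and $n^{i'}\times n^{m-i'}$.

Condition on $Y'$. The matrix Gaussian series inequality [22, Theorem 4.1.1] bounds the conditional expectation of the norm by $C\sqrt{v\log n}$, where
$$
v=\max\Big\{n^{m-i}\Big\|\sum_JY'_JY_J'^{\mathsf T}\Big\|_{\rm op},\ n^i\Big\|\sum_JY_J'^{\mathsf T}Y'_J\Big\|_{\rm op}\Big\}.
$$
An $l\times l'$ Gaussian matrix has expected squared operator norm at most $C(l+l')$. Hence $\mathbb Ev\le Cn^\beta$, which proves (B.5).

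**3. The exceptional terms.** We have $\beta\le2d-3$, except in two cases.

- The first case is $k=1$ and $\{i,i'\}=\{0,d-1\}$. Then $j=j'=d-1$. Viewing $H$ as an $n\times n^{d-1}$ matrix, $M=H^{\mathsf T}H-\mathbb E[H^{\mathsf T}H]\succeq-nI$. Since $\gamma_1>0$, these terms contribute at least $-Cn\|p_{d-1}\|^2$ to the sum in (B.4).
- The second case is $d=3$, $k=2$ and $i=i'$. Then $\{j,j'\}=\{0,2\}$, and the term vanishes because $p_0=0$.

By (B.5) and Markov's inequality, w.h.p. all other flattenings have norm at most $n^{d-3/2}\log n$. The right side of (B.4) is then at least
$$
-C\,n^{-(2d-2)}\cdot n^{d-3/2}\log n\cdot n^{d-1}\int p^2da=-C\,\frac{\log n}{\sqrt n}\int p^2da ,
$$
simultaneously for all $p$ of mean zero. This proves the lemma. $\square$
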